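# THE EXACT CONDITION FOR ERGODIC CONVERGENCE OF SUBGRADIENTS IN GENERAL CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Larsson, Patriksson and Strömberg proved that the subgradients generated by a subgradient method, when averaged with the step lengths as weights, verify optimality in the limit. Other weights have since been admitted, under conditions which are sufficient but not necessary.

We determine all admissible weights. The step lengths may be any positive numbers that tend to zero and have a divergent sum. The averages then verify optimality, for every bounded run on every finite-dimensional convex program, if and only if the weights satisfy an explicit condition of local uniformity. We assume no polyhedrality or growth property of the program, and no monotonicity of the step lengths or weights.

In Hilbert space this condition no longer forces the optimality residual to zero. For bounded step directions we estimate the residual, independently of the dimension, by the value of a linear program formed from the step lengths and weights. Under a restriction on the oscillation of the weights, the vanishing of this value is the exact criterion in Hilbert space.

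KEY WORDS: Nonsmooth minimization, conditional subgradient optimization, ergodic convergence, convexity weights, summability methods

## 1 INTRODUCTION

A single subgradient says little about optimality, so multipliers, primal solutions and lower bounds are recovered from averages of subgradients. The user must choose the weights of these averages. This paper settles which choices are correct for general convex programs in finite dimension.

The usual proofs of ergodic convergence rest on summation by parts, which needs control of the variation of the ratios of weights to step lengths. To reach a necessary and sufficient condition we study instead the motion of the iterates on all time scales. The outcome depends on the dimension. In finite dimension, weights that work for the simplest programs on the real line work for all convex programs. In Hilbert space, the effects of many short steps can accumulate, and a stronger condition is needed.

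## 2 BACKGROUND AND BASIC CONCEPTS

We study the program

$$\text{[P]}\qquad f^*=\min_{x\in X}f(x),$$

where $f:\Re^n\to\Re$ is convex, $X$ is closed and convex, and a solution $x^*$ exists. With $N_X$ denoting the normal cone, the subgradients that verify optimality form the set $\Gamma^*=\partial f(x^*)\cap-N_X(x^*)$. This set is the same for all solutions (Larsson et al., 1998, Prop. 2.1).

A *run* of the conditional subgradient method is any sequence with $x^0\in X$ and

$$x^{s+\frac12}=x^s-\alpha_s(\gamma^s+\nu^s),\qquad x^{s+1}=\mathtt{proj}(x^{s+\frac12},X),$$

where $\gamma^s\in\partial f(x^s)$ and $\nu^s\in N_X(x^s)$. It is *bounded* if $\{x^s\}$, $\{\gamma^s\}$ and $\{\nu^s\}$ are bounded. Throughout, the step lengths satisfy

$$\alpha_s>0,\qquad \alpha_s\to0,\qquad \sum_s\alpha_s=\infty.\tag{1}$$

Put $\pi^s=(x^{s+\frac12}-x^{s+1})/\alpha_s\in N_X(x^{s+1})$. For each $t\ge1$, let $w^t_0,\dots,w^t_{t-1}$ be nonnegative weights with sum one, and let $w^t_s=0$ for all other $s$. The *ergodic sequences* are

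$$g^t=\sum_sw_s^t\gamma^s,\qquad n^t=\sum_sw_s^t(\nu^s+\pi^s),$$

and we call $g^t+n^t$ the *residual*. Our starting point is Thm. 3.9 of Larsson et al. (1998), together with their Prop. 2.2.

**Proposition 2.1 (Step length weights).** *Let $\sum_s\alpha_s^2<\infty$, let $\{\gamma^s\}$ and $\{\nu^s\}$ be bounded, and let $w_s^t=\alpha_s/\sum_{r=0}^{t-1}\alpha_r$. Then the iterates converge, and $\mathtt{dist}(g^t,\Gamma^*)\to0$.*

These weights go back to Shor (1985); see also Anstreicher and Wolsey (2009). The results closest to ours are those of Sherali and Choi (1996), for duals of linear programs, and Gustavsson et al. (2015), for duals of convex programs. They assume that the iterates converge. They require the ratios $w_s^t/\alpha_s$ to be uniformly bounded and nondecreasing in $s$, with the first ratio and the largest increment tending to zero.

Kiwiel et al. (2007) treat ballstep rules, and Nedić and Ozdaglar (2009) give error estimates for constant step lengths. Bolte et al. (2020) study step length weighted averages for nonconvex functions. Grimmer and Wang (2026) construct dual certificates for fixed-step methods, and Zhu et al. (2026) optimize weights for averages of iterates. None of these results characterizes the admissible weights.

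To state our condition we measure time by cumulative step length. Put $\alpha_s=1$ for $s<0$, $A_0=0$ and $A_{s+1}=A_s+\alpha_s$. *Step* $s$ is the interval $[A_s,A_{s+1})$, and its *$k$-shadow* is $[A_s,A_s+k\alpha_s)$. For $\tau$ in step $s$, let

$$\alpha(\tau)=\alpha_s,\qquad \rho^t(\tau)=\rho_s^t=w_s^t/\alpha_s .$$

The *mass* of a set $I$ is $\mu^t(I)=\int_I\rho^t$, so the total mass is one. An interval $I=[A_s,A_s+L)$ is said to have *root* $s$, and we put

$$\Delta^t(I)=\mu^t(I)-\rho_s^t|I|.$$

**Definition 2.2.** Let $\Theta_k^t$ be the supremum of $\sum_I|\Delta^t(I)|$ over all finite families of disjoint rooted intervals, each contained in the $k$-shadow of its root. The weights are *locally uniform* if

$$\lim_{t\to\infty}\Theta_k^t=0\qquad\text{for every }k\ge1.\tag{U}$$

Thus the weight per unit time given to a step should persist, on average, for any fixed multiple of its length. Taking root $-1$ shows that (U) implies

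$$\lim_{t\to\infty}w_s^t=0\qquad\text{for every }s.\tag{2}$$

Conversely, under (2) the intervals with roots below any fixed index contribute $o(1)$ to $\Theta^t_k$, because $|\Delta^t(I)|\le\mu^t(I)+kw_s^t$.

Our main result, Thm. 3.8, states that (U) is necessary and sufficient for $\mathtt{dist}(g^t,\Gamma^*)\to0$ on all bounded runs in finite dimension. Sec. 4 evaluates (U) for particular rules, Sec. 5 treats Hilbert space, and Sec. 6 lists what remains open.

We borrow several standard devices. These are interpolation in cumulative step length (e.g., Bolte et al., 2020), the basic identities for gradient flows (Brézis, 1973), and coverings of Whitney and Vitali type (Stein, 1970). Our induction is in the spirit of the dimension reduction of Federer (1970). Finite-dimensional geometry was used to constrain descent curves by Manselli and Pucci (1991).

## 3 MAIN THEORETICAL RESULTS

We often omit the superscript $t$. The letter $C$ denotes absolute constants.

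### 3.1 Preliminaries

For a bounded interval $J$, let $\rho_J=\mu(J)/|J|$ and

$$\operatorname{disc}(J)=\min_c\sup_{I\subseteq J}\bigl|\mu(I)-c|I|\bigr|,\qquad \operatorname{osc}(J)=\min_c\int_J|\rho-c|,$$

where $I$ ranges over intervals. The quantity $\operatorname{disc}(J)$ increases with $J$ and is at most $\mu(J)$. Moreover,

$$\bigl|\mu(I)-\rho_J|I|\bigr|\le2\operatorname{disc}(J),\qquad I\subseteq J.\tag{3}$$

A finite family of intervals, depending on $t$, is called *even* if $\sum_J\operatorname{disc}(J)\to0$ as $t\to\infty$.

**Lemma 3.1.** *Let $J=[a,a+L)$ and $j\ge0$. Put $W_i=[a+2^{-i-2}L,\,a+2^{-i}L)$ for $0\le i<j$, and $W_j=[a,a+2^{-j}L)$. Then $\operatorname{disc}(J)\le5\sum_i\operatorname{disc}(W_i)$. The same holds for $\operatorname{osc}$.*

*Proof.* Let $c_i$ attain the minimum $o_i$ for $W_i$. Comparison on $W_i\cap W_{i+1}$ gives $2^{-i-2}L|c_i-c_{i+1}|\le o_i+o_{i+1}$. Split $J$ into $W_j$ and the intervals $[a+2^{-i-1}L,a+2^{-i}L)\subseteq W_i$, $i<j$. The choice $c=c_0$ then yields the bound $\sum_io_i+\sum_{i<j}2^{-i-1}L|c_i-c_{i+1}|$. □

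**Lemma 3.2.** *Assume (U) and fix $K\ge1$. Suppose that each member $J$ of a family lies in the $K$-shadow $S_J$ of a step of length at most $K|J|$, and that no point lies in more than $K$ members. Then the family is even.*

*Proof.* Let $\mathcal J_1$ be a minimal subfamily whose shadows $S_J$ have the same union $U_1$ as all the shadows. Remove it and repeat, obtaining $\mathcal J_2,\mathcal J_3,\dots$ and $U_1\supseteq U_2\supseteq\cdots$.

By minimality, the shadows of each $\mathcal J_i$ split into two disjoint families. Hence $\sum_{\mathcal J_i}\operatorname{disc}(S_J)\le4\Theta_K$. Since $|S_J|\le K^2|J|$, (3) gives

$$\mu(U_i)\le K^2\sum_{\mathcal J_i}\mu(J)+8K^2\Theta_K .$$

Summing over $i\le R$ yields $\mu(U_R)\le K^3/R+8K^2\Theta_K$. The members outside $\mathcal J_1,\dots,\mathcal J_R$ lie in $U_R$. Therefore $\sum_J\operatorname{disc}(J)\le4R\Theta_K+K\mu(U_R)$. Let first $t$ and then $R$ tend to infinity. □

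### 3.2 The geometry of the iterates

The induction below projects trajectories onto subspaces, so we need a class of curves that is stable under this operation.

**Definition 3.3.** An *$\eta$-path* in $\Re^d$ on an interval $Q$ is a pair of continuous maps $x:\overline Q\to\Re^d$ and $\phi:\overline Q\to\Re$ with the following properties. The map $x$ is affine on each step, $\|\dot x\|\le1$, and for almost all $\tau$ and all $\tau'$,

$$\langle\dot x(\tau),x(\tau)-x(\tau')\rangle\le\phi(\tau')-\phi(\tau)+2\alpha(\tau)+\eta|\tau-\tau'|.\tag{4}$$

For a subinterval $G$, let $v_G$ and $\bar x_G$ be the means of $\dot x$ and $x$ over $G$, and let $m_G$ be the midpoint of the two end values of $x$. Add (4) to its version with $\tau$ and $\tau'$ interchanged, and average over $\tau'\in G$. This gives

$$\langle\dot x(\tau),x(\tau)-\bar x_G\rangle\le\langle v_G,x(\tau)-m_G\rangle+2\alpha(\tau)+2\sup_G\alpha+2\eta\sup_{\tau'\in G}|\tau-\tau'|.\tag{5}$$

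Replacing $x$ by $x/B$ and $f$ by $f(B\,\cdot)/B^2$ leaves the step lengths unchanged. We may therefore assume that

$$\|x^0-x^*\|\le1,\qquad\|\gamma^s+\nu^s\|\le1\quad\text{for all }s.\tag{6}$$

**Lemma 3.4.** *Assume (6), and put $x^s=x^0$ for $s<0$. The linear interpolants of $x^s$ and $f(x^s)$ at the times $A_s$ form a $0$-path, and $g^t+n^t=-\int\rho^t\dot x$.*

*Proof.* On step $s\ge0$ we have $-\dot x=\gamma^s+\nu^s+\pi^s$, which gives the last claim. Also $\|\dot x\|\le1$, $\|\pi^s\|\le1$ and $|f(x^{s+1})-f(x^s)|\le\alpha_s$. For $y\in X$,

$$\langle\gamma^s+\nu^s,y-x^s\rangle\le f(y)-f(x^s),\qquad\langle\pi^s,y-x^{s+1}\rangle\le0 .$$

Add these, and replace $x^s$ and $x^{s+1}$ by $x(\tau)$ and $f(x^s)$ by $\phi(\tau)$. The error is at most $2\alpha_s$. Taking $y=x(\tau')$, for which $f(y)\le\phi(\tau')$, gives (4). For $\tau<0$, (4) follows from $f(x^0)-f^*\le1$. □

The next lemma shows that, in finite dimension, a slow path cannot gather speed through relatively short steps, however many time scales are available.

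**Lemma 3.5.** *For all $d$ and $\delta>0$ there is a $\theta\in(0,\delta]$ with the following property. Let $(x,\phi)$ be a $\theta$-path in $\Re^d$ on $[T-U,T)$, with $\operatorname{diam}x\le\theta U$. Let $0<\ell\le U$, and suppose that $\alpha(\tau)\le\theta\max\{\ell,T-\tau\}$ on this interval. Then $\operatorname{diam}x([T-\ell,T])\le\delta\ell$.*

*Proof.* Otherwise take a sequence of counterexamples with $\theta\to0$, normalized by $T=0$, $x(0)=0$ and $\phi(0)=0$. All limits below are taken along this sequence.

For $j\ge1$ put $\delta_j=2^{-j}\delta$, and let $u_j$ be the largest $u\le U$ with $\|x(-u)\|\ge\delta_ju$. Some $u\le\ell$ has $\|x(-u)\|>\delta\ell/2$, so

$$\delta\ell/2<u_j\le\theta U/\delta_j .$$

For fixed $j$ it follows that $U/u_j\to\infty$ and that eventually $\|x(-u_j)\|=\delta_ju_j$. Also $\alpha=o(u_j)$ uniformly on $[-Ku_j,0)$, for each $K$.

We claim that $u_{j+1}/u_j\to\infty$. If not, pass to a subsequence on which this ratio is bounded, and divide time, $x$ and $\phi$ by $u_j$. By (4), $\phi(\tau)-\phi(\tau')\le(1+\theta)|\tau-\tau'|+2\alpha(\tau)$. A further subsequence therefore converges locally uniformly to a Lipschitz pair $(x,\phi)$ on $(-\infty,0]$. Passing to the limit in the integrated form of (4), we obtain

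$$\langle\dot x(\tau),x(\tau)-x(\tau')\rangle\le\phi(\tau')-\phi(\tau).\tag{7}$$

Letting $\tau'\to\tau$ from both sides gives $\dot\phi=-\|\dot x\|^2$ almost everywhere. Adding two instances of (7) shows that $\|x(\tau)-x(\tau-1)\|$ is nonincreasing in $\tau$. Its value at $0$ is $\delta_j$, so $\phi$ drops by at least $\delta_j^2$ on every unit interval. Thus $\phi(-u)\ge\delta_j^2(u-1)$. But (7) with $\tau'=0$ gives, for large $u$,

$$\int_{-u}^0\phi\le\tfrac12\|x(-u)\|^2\le\tfrac12\delta_{j+1}^2u^2 .$$

This is a contradiction as $u\to\infty$, and the claim follows.

By a diagonal argument we may assume that $x(-u_j)/u_j\to V_j$ for all $j$, where $\|V_j\|=\delta_j$. Fix $i<j$ and $\varepsilon>0$. Apply (5) with $G=[-(1+\varepsilon)u_j,-u_j]$ and average over $\tau\in[-u_i,0]$, where $\|x(\tau)\|\le u_i=o(u_j)$. We obtain

$$\Bigl\langle\frac{x(-u_i)}{u_i},\bar x_G\Bigr\rangle\le\frac{\|x(-(1+\varepsilon)u_j)\|^2-\|x(-u_j)\|^2}{2\varepsilon u_j}+o(u_j).$$

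By the maximality of $u_j$, the fraction on the right is at most $(1+\varepsilon/2)\delta_j^2u_j$. Since $\|\bar x_G-x(-u_j)\|\le\varepsilon u_j$ and $\varepsilon$ is arbitrary, $\langle V_i,V_j\rangle\le\delta_j^2$. The infinitely many unit vectors $V_j/\delta_j$ thus have pairwise inner products at most $1/2$, which is impossible in $\Re^d$. □

Call an interval $P$ *flat* if it lies within one step. Call it *$\eta$-straight* if the path is defined on the concentric interval $3P$ of triple length, and on $3P$

$$\alpha\le\eta|P|,\qquad\|x(\tau)-x(\tau')-(\tau-\tau')v_P\|\le\eta|P|.$$

**Lemma 3.6.** *For all $d$ and $\eta\in(0,1)$ there is an $M_0$ with the following property. The domain of any path in $\Re^d$ on a bounded interval can be divided into $M$ equal pieces, where $1/\eta\le M\le M_0$ and $2$ divides $M$, so that all but $\eta M$ pieces are flat or $\eta$-straight.*

*Proof.* Otherwise take counterexamples for $M_0=1,2,\dots$, rescaled to $[0,1]$ with $x(0)=0$. Along a subsequence the curves converge uniformly to a Lipschitz curve. The sets of step boundaries, with $0$ and $1$ added, may be assumed to converge in the Hausdorff metric to a closed set $D$.

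Almost every point either lies outside $D$, or is a density point of $D$ at which the limit curve is differentiable. Hence, for some large $M$ divisible by $2$, all but $\eta M$ pieces $P$ have one of two properties. Either $\overline P$ misses $D$, or $5P\subseteq[0,1]$, every subinterval of $5P$ of length $\eta|P|/2$ meets $D$, and the second straightness inequality holds with $\eta/2$. Such pieces are flat or $\eta$-straight for all late counterexamples, a contradiction. □

### 3.3 Ergodic convergence of the subgradients

A *system of type $(d,m,\eta)$* consists, for each $t$, of finitely many disjoint bounded intervals $Q$, each carrying an $\eta$-path in $\Re^d$, such that:

1. $\alpha\le\eta|Q|$ on $Q$, and $\operatorname{diam}x(Q)\le\eta|Q|$.
2. For each $Q$ there are unit vectors $e_1,\dots,e_m$, with pairwise inner products at most $1/2$, such that $\langle\dot x,e_i\rangle\le\eta$ on $Q$.
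3. For each $\sigma\in(0,1/4)$, the two end segments of length $\sigma|Q|$ of all the $Q$ have total mass at most $2\sigma+o(1)$ as $t\to\infty$.

By (3), an even family has property 3. Let $E(d,m,\eta)$ be the supremum, over such systems, of $\limsup_t\sum_Q\|\int_Q\rho^t\dot x\|$.

**Proposition 3.7.** *Under (U), $\lim_{\eta\to0}E(d,m,\eta)=0$ for all $d$ and $m$.*

*Proof.* The claim is trivial for $d=0$. It is also trivial for $m$ large in terms of $d$, since property 2 then cannot hold. It therefore suffices to deduce the case $(d,m)$ from the cases $(d-1,0)$ and $(d,m+1)$.

The plan is to cut the intervals into short pieces. A piece on which the path moves steadily loses a dimension. A piece on which it rests at a new position gains a vector $e_{m+1}$. The remaining resting pieces are cut again.

*Step 1: constants.* Fix $\varepsilon\in(0,1/8)$. Choose $\eta_1\le\varepsilon$ such that $E(d-1,0,\eta_1)$ and $E(d,m+1,\eta_1)$ are at most $\varepsilon$. Put $\delta=(\eta_1/20)^2$, take $\theta$ from Le. 3.5, and set

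$$k=4+\frac1\theta,\quad R=\Bigl\lceil\frac k\varepsilon\Bigr\rceil,\quad\sigma=\frac\varepsilon R,\quad\beta=\frac{\theta\sigma}2,\quad\eta=\frac{\beta\sigma\eta_1}{50k}.$$

We show that $E(d,m,\eta)\le C\varepsilon$. In this proof, "shadow" means $k$-shadow.

*Step 2: construction.* The intervals of a given system are the *nodes* of generation $0$. Every node $Q$ will satisfy $\alpha\le\eta|Q|$ on $Q$ and $\operatorname{diam}x(Q)\le\theta\sigma|Q|$. In $Q$ we form consecutive *cells* $J=[a,b)$. We begin at distance $\sigma|Q|$ from the left end, and stop once we are within $2\sigma|Q|$ of the right end.

Given $a$, let $F(r)$ be the greatest length of a shadow that meets $[a,a+r)$ and belongs to a step meeting $Q$. The function $F$ is nondecreasing, and $0<F(0+)\le F\le\sigma|Q|$. Hence there is a least $\ell>0$ with $F(\ell)\le\ell$, and $\ell\le\sigma|Q|$.

A step that meets $Q$ and starts before $a+\ell$ satisfies either $k\alpha_s\le\ell$ or $A_s+k\alpha_s\le a$. Le. 3.5 thus applies to the part of $Q$ before $a+\ell$, and

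$$\operatorname{diam}x([a,a+\ell])\le\delta\ell.\tag{8}$$

Each cell receives an *anchor* $G$, which is a final segment of the cell such that

$$\operatorname{diam}x(G)\le\delta|G|,\qquad\sup_G\alpha\le\delta|G|.\tag{9}$$

The first cell of a node is $[a,a+\ell)$ and is its own anchor. For a later cell, let $G^-$ be the anchor of the preceding cell $J^-$, and divide $[a,a+\ell)$ by Le. 3.6. We call an $\eta$-straight piece $P$, with right end $\tau_P$,

- *moving* if $\|v_P\|>\beta$;
- *displaced* if $\|v_P\|\le\beta$ and $\|x(\tau_P)-x(a)\|>\sqrt\delta\,|G^-|+\sigma\ell$;
- *idle* otherwise.

Displaced and idle pieces satisfy $\operatorname{diam}x(P)\le\theta\sigma|P|$.

If the second half of $[a,a+\ell)$ contains an idle piece, we end the cell at the right end of such a piece and take that piece as anchor. Otherwise the cell is $[a,a+\ell)$, is its own anchor, and is called *busy*. In all cases (9) holds and $\ell/2\le|J|\le\ell$. From now on, only pieces lying inside their cell are considered. The idle pieces are the nodes of the next generation. We form cells in generations $0,\dots,R-1$.

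*Step 3: evenness.* In one generation, choose for each cell an interval $[a,a+L)$, with $|J|\le L\le2|J|$, inside the union of the cell and its successor. We claim that these intervals form an even family.

Apply Le. 3.1 with the least $j\ge0$ such that $2^{-j-2}L\le F(0+)$. Then $F(0+)/2\le|W_j|\le4F(0+)$, where $F(0+)$ is the length of a shadow containing $a$. So $W_j$ satisfies the hypothesis of Le. 3.2 with $K=5k$.

Every other $W_i$ has the form $[a+r,a+4r)$ with $F(0+)<r<\ell$. Since $F(r)>r$, some step has $a<A_s<a+r$ and $k\alpha_s>r$. If $\alpha_s\ge4r$, then $W_i$ lies in this step and $\operatorname{disc}(W_i)=0$. Otherwise $W_i$ satisfies the same hypothesis. No point lies in more than four of the $W_i$, so the claim follows from Le. 3.2.

In particular, the cells form an even family. So do their pieces, as there are at most $M_0$ in each cell. The nodes of every generation therefore have property 3.

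*Step 4: the last generation has small mass.* For each cell, $F(|J|/2)>|J|/2$. Hence there is a step $s=s(J)$ whose shadow meets $J$ and which satisfies

$$A_s<a+|J|/2,\qquad|J|/2<k\alpha_s\le2|J|.$$

The interval $H_J=[A_s,b)$ lies in the node and has length at most $3k\alpha_s$. It contains step $s$ and the second half of $J$. Any cell of this node that meets $[A_s,a)$ meets the shadow of $s$, and so has length at least $k\alpha_s/2$. Thus $[A_s,a)$ contains at most one whole cell, and no point lies in more than three $H_J$ of one generation. By Le. 3.2 the $H_J$ form an even family. Applying (3) to $J$ and $H_J$ gives

$$\sum_J\mu(J)\le2k\sum_Jw_{s(J)}+o(1),$$

with the sums taken over all $R$ generations.

Two distinct cells are either disjoint or nested with length ratio below $1/4$. The cells with a given $s(J)$ are therefore disjoint, and there are at most three of them. Hence $\sum_J\mu(J)\le6k+o(1)$. Each node of generation $R$ lies in a cell of every earlier generation. These nodes thus have total mass at most $6\varepsilon+o(1)$.

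*Step 5: displaced and moving pieces.* Let $P$ be displaced, and put $u=x(\tau_P)-x(a)$. Apply (5) with $G=G^-$ and $\tau\in P$. By (9), both $x(\tau)-\bar x_G$ and $x(\tau)-m_G$ are within $|P|+\delta|G^-|$ of $u$, and $\|v_G\|\le\delta$. Since $|P|\le\eta\ell$ and $\eta\le\delta$,

$$\langle\dot x(\tau),u\rangle\le\delta\|u\|+6\eta\ell+6\delta|G^-|\le\bigl(\delta+6\eta/\sigma+6\sqrt\delta\bigr)\|u\|\le\eta_1\|u\|.$$

Integrating property 2 gives $\langle u,e_i\rangle\le\eta\ell\le\|u\|/2$. With $e_{m+1}=u/\|u\|$, the displaced pieces of all generations, which are disjoint, form a system of type $(d,m+1,\eta_1)$.

Let $P$ be moving, and put $c=\|v_P\|$ and $e=v_P/c$. For $\tau\in P$, apply (5) with $G=[\tau-|P|,\tau]$ and with $G=[\tau,\tau+|P|]$. Straightness gives $|\langle\dot x,v_P\rangle-c^2|\le16\eta$, so

$$|\langle\dot x,e\rangle-c|\le16\eta/\beta\le\sigma\quad\text{on }P.\tag{10}$$

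Let $x^\perp$ be the component of $x$ orthogonal to $e$. By (10), the component along $e$ contributes $c^2(\tau-\tau')$ to the left side of (4), up to an error $(32\eta/\beta)|\tau-\tau'|$. Hence $(x^\perp,\phi+c^2\tau)$ is an $\eta_1$-path on $P$, and $\operatorname{diam}x^\perp(P)\le\eta|P|$. The moving pieces of all generations thus form a system of type $(d-1,0,\eta_1)$.

*Step 6: summation.* In each generation, the first cells and the uncovered parts of the nodes have mass at most $4\sigma+o(1)$, by property 3. For every other cell we write

$$\int_J\rho\dot x=\sum_{P\subseteq J}\int_P\rho(\dot x-v_P)+\sum_{P\subseteq J}\bigl(\mu(P)-\rho_J|P|\bigr)v_P+\rho_J\bigl(x(b)-x(a)\bigr).\tag{11}$$

The norms of the middle terms sum to $o(1)$, by Step 3.

In the first sum, flat pieces contribute nothing. The pieces that are neither flat nor straight have mass at most $2\eta+o(1)$ in each generation. Up to an error $\sigma\mu(P)$, an idle or displaced piece contributes $\int_P\rho\dot x$, and a moving piece contributes $\int_P\rho\dot x^\perp$.

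For a busy cell, (8) bounds the last term of (11) by $\delta\mu(J)$. For a cell that ends with an idle piece, let $I$ be its initial segment of length $\min\{|G^-|,|J|\}$. By (8) and the definition of an idle piece,

$$\|x(b)-x(a)\|\le\sqrt\delta\,|I|+2\sigma|J|.$$

Step 3, applied to the intervals $J$ and $J^-\cup I$, gives $\sum\rho_J|I|\le\sum\mu(G^-)+o(1)$. The anchors that are first cells or idle pieces have mass at most $C\sigma+o(1)$ in each generation. All other anchors are busy cells. The second halves of busy cells contain no later nodes, so they are disjoint over all generations. By (3), the masses of all busy cells therefore sum to at most $2+o(1)$.

We now add these estimates over the $R$ generations. Step 4 bounds the contribution of the last nodes, and Step 5 that of the displaced and moving pieces. This gives

$$\limsup_t\sum_Q\Bigl\|\int_Q\rho\dot x\Bigr\|\le6\varepsilon+2\varepsilon+4\sqrt\delta+CR\sigma\le C\varepsilon.\qquad\square$$

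We can now establish the main result.

**Theorem 3.8 (Exact condition for optimality fulfilment).** *Let the step lengths satisfy (1). The following statements are equivalent.*

(a) *The weights satisfy (U).*

(b) *For every $n$, every program [P] in $\Re^n$ and every bounded run, $\mathtt{dist}(g^t,\Gamma^*)\to0$.*

(c) *The same conclusion holds for bounded runs with $\nu^s=0$ on the programs with $f(x)=\max\{x,-Kx\}$, $K\ge1$, and $X=\Re$ or $X=\Re_+$.*

*When they hold, the runs in (b) also satisfy $g^t+n^t\to0$ and $\sum_sw_s^tf(x^s)\to f^*$.*

*Proof.* (a) ⇒ (b). Assume (6). For any $\eta>0$, the path of Le. 3.4 on $[-U_t,U_t)$, with $U_t\ge2A_t$ sufficiently large, is a system of type $(n,0,\eta)$. Put $h^s=\gamma^s+\nu^s+\pi^s$. Prop. 3.7 gives

$$g^t+n^t=\sum_sw_s^th^s\to0.\tag{12}$$

Let $c_s$ be a coordinate of $x^s-x^*$ plus a constant, chosen so that $c_s\ge1$. Replacing $w_s^t$ by $c_sw_s^t$ changes $\Delta(I)$ into $c_s\Delta(I)$, where $s$ is the root, up to an error $|I|\mu(I)\le k\alpha_s\mu(I)$. By (1) and (2), these errors sum to $o(1)$, uniformly over disjoint families. The new weights, once normalized, thus satisfy (U), and (12) applies to them. Doing this for each coordinate yields $\sum_sw_s^t\langle h^s,x^s-x^*\rangle\to0$.

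Following Larsson et al. (1998), consider the nonnegative quantities

$$\delta_t=\sum_sw_s^t\bigl(f^*-f(x^s)+\langle\gamma^s,x^s-x^*\rangle\bigr),$$

$$\varrho_t=\sum_sw_s^t\bigl(\langle\nu^s,x^s-x^*\rangle+\langle\pi^s,x^{s+1}-x^*\rangle\bigr),$$

and $\sum_sw_s^tf(x^s)-f^*$. Their sum is at most $\sum_sw_s^t(\langle h^s,x^s-x^*\rangle+\alpha_s)$, so all three tend to zero. Moreover,

$$f(y)\ge f^*+\langle g^t,y-x^*\rangle-\delta_t\quad(y\in\Re^n),\qquad\langle n^t,y-x^*\rangle\le\varrho_t\quad(y\in X).\tag{13}$$

By (12) and (13), every accumulation point of the bounded sequence $\{g^t\}$ lies in $\Gamma^*$.

(b) ⇒ (c) is immediate.

(c) ⇒ (a). Here $\Gamma^*=\{0\}$ for $X=\Re$, and $\Gamma^*=[0,1]$ for $X=\Re_+$. On $\Re$, start at $x^0=A_{r+1}$, and use $\gamma^s=1$ for $s\le r$ and $\gamma^s=0$ afterwards. Then $g^t=\sum_{s\le r}w_s^t$, which proves (2).

Call a run an *excursion* if $x^s=\gamma^s=0$ outside a finite range of indices. Suppose that one of the programs has uniformly bounded excursions with ranges starting arbitrarily late, each with $\mathtt{dist}(g^t,\Gamma^*)\ge c>0$ at some index $t$. That index exceeds the start of the range. Select a sequence of these excursions, each starting after the range and the index of its predecessor. By (2), we can let the $j$th start so late that the earlier ranges have weight at most $1/j$ at its own index. Joined together, they form a bounded run that violates (c). We use this *joining argument* for two kinds of excursion, each built on finitely many disjoint intervals $I=[A_s,A_r)$.

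First let $X=\Re$ and $|I|\le K\alpha_s$. Take $\gamma^s=1-|I|/\alpha_s$ at each root, and the subgradient $1$ on the other steps of $I$. The iterate returns to zero exactly at the end of $I$, and $g^t=\sum_I\Delta^t(I)$. Treat the two signs of $\Delta^t$ separately, and use (2) for the early roots. We conclude that

$$\sum_I|\Delta^t(I)|\to0\quad\text{uniformly over such families.}\tag{14}$$

Next let $X=\Re_+$ and $|I|\ge(K+1)\alpha_s$. Take $\gamma^s=-K$ at each root, and the subgradient $1$ while the iterate is positive. The iterate is zero by the end of $I$, and $g^t\le1-K\sum_Iw_s^t$. Hence

$$\sum_Iw_s^t\le1/K+o(1)\quad\text{uniformly over such families.}\tag{15}$$

Finally, take a family as in Def. 2.2, and let $r$ be the last step that meets $I$. The intervals $[A_s,A_{r+1})$ are still disjoint. If $\alpha_r\le K\alpha_s$, then $\Delta(I)$ is a convex combination of $\Delta([A_s,A_r))$ and $\Delta([A_s,A_{r+1}))$. Otherwise it differs from $\Delta([A_s,A_r))$ by at most

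$$k\alpha_s(\rho_r+\rho_s)\le kw_r/K+kw_s,$$

and (15) applies to $[A_s,A_{r+1})$. Using (14) with $k+K$ in place of $K$, we obtain $\limsup_t\Theta_k^t\le2k/K$. Let $K\to\infty$. □

**Remark 3.9.** If $X$ is bounded, (12) and (13) show that the minimum over $X$ of the averaged affine minorant $f^*+\langle g^t,\cdot-x^*\rangle-\delta_t$ tends to $f^*$. The lower bounds of Larsson et al. (1998, Thm. 6.2) thus converge for all locally uniform weights.

## 4 PARTICULAR AVERAGING RULES

For step lengths (1), the conditions in Prop. 2.1, Sherali and Choi (1996) and Gustavsson et al. (2015) are special cases of part (a) below. Parts (b) and (c) are exact.

**Corollary 4.1 (Explicit criteria).** *Assume (1).*

(a) *If (2) holds and $\sup_t\sum_s|\rho_s^t-\rho_{s-1}^t|<\infty$, then (U) holds.*

(b) *If $\rho_0^t\le\dots\le\rho_{t-1}^t$ for all $t$, then (U) holds if and only if, for each $k$, the greatest mass of a $k$-shadow tends to zero.*

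(c) *If $\alpha_{s+1}/\alpha_s\to1$, then (U) holds if and only if $\sum_s|w_s^t-w_{s-1}^t|\to0$.*

*Proof.* (a) The quantity $|\Delta(I)|$ is at most $k\alpha_s$ times the variation of $\rho$ on $I$. Use (2) for the early roots and $\alpha_s\to0$ for the others.

(b) We have $Kw_s\le1+\Theta_K$ for every $K$, so (U) implies $\max_sw_s^t\to0$. A $k$-shadow has mass at most $kw_s+\Theta_k$, which proves necessity.

For sufficiency, fix $\varepsilon>0$ and note that $\sum_{r<t}(A_t-A_r)(\rho_r-\rho_{r-1})=1$. The intervals with $|I|\le\varepsilon(A_t-\sup I)$ therefore contribute at most $\varepsilon$ to $\Theta_k$. If $s$ is the least root of the other intervals, these contribute at most $(1+k)\mu([A_s,A_t))$. This tends to zero, since $A_t-A_s\le k(1+1/\varepsilon)\alpha_s$.

(c) Both conditions imply (2). A $k$-shadow meets a bounded number of steps, of comparable lengths. Testing with the intervals $[A_{s-1},A_{s+1})$, we see that (U) is equivalent to $\sum_s\alpha_s|\rho_s-\rho_{s-1}|\to0$. This sum differs from $\sum_s|w_s-w_{s-1}|$ by at most $\sum_sw_{s-1}|1-\alpha_s/\alpha_{s-1}|=o(1)$. □

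The condition in (c) is the strong regularity of Lorentz (1948).

## 5 RESULTS INDEPENDENT OF THE DIMENSION

In this section [P] is posed in a real Hilbert space, with $f$ continuous. Indices and roots start at $-1$.

**Definition 5.1.** Let $\Lambda^t$ be the infimum of $\sum_s(y_s+\alpha_s^2z_s)$ over all $y_s,z_s\ge0$ that vanish for $s\ge t$ and satisfy

$$\int_I|\rho^t-\rho_s^t|\le\sum_{A_r\in I}y_r+z_s|I|^2\tag{16}$$

for every $s$ and every interval $I$ with root $s$.

Unlike (U), this definition involves intervals that are much longer than their first step.

### 5.1 Preliminaries

Assume (6). We now put $x^{-1}=x^*$ and $\phi_s=f(x^s)-f^*$. For a set $S$, let $q(S)=\sum_{A_s\in S}\alpha_s^2$, and write $q_{ab}=q([A_a,A_b))$. For $s\ge0$ and $y\in X$,

$$\|x^{s+1}-y\|^2\le\|x^s-y\|^2-2\alpha_s(f(x^s)-f(y))+\alpha_s^2 .$$

As in analyses of the last iterate (e.g., Zamani and Glineur, 2023), we build the comparison point $y$ from the iterates. The choice $y=x^a$ gives, for $-1\le a\le b$,

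$$\|x^b-x^a\|^2\le2\sum_{s=a}^{b-1}\alpha_s(\phi_a-\phi_s)+q_{ab}.\tag{17}$$

Adding the corresponding inequality for $y=x^b$ yields

$$2\sum_{s=a}^{b-1}\alpha_s\phi_s\le(A_b-A_a)(\phi_a+\phi_b)+q_{ab}.$$

For $a=-1$ this follows from (17) alone. Let $l$ be the affine function through $(A_a,\phi_a)$ and $(A_b,\phi_b)$. Its slope is at most one, so

$$\sum_{s=a}^{b-1}\alpha_s\bigl(\phi_s-l(A_s)\bigr)\le q_{ab}.\tag{18}$$

For real $\xi$, put $\psi_s=\phi_s+\xi A_s$. Call $[A_a,A_b)$ a *$\xi$-arch* if $\psi_s>\max\{\psi_a,\psi_b\}$ for all $a<s<b$. A single step is always an arch.

**Lemma 5.2.** *Let $N(\xi)$ be the maximum of $\sum|S|^2$ over families of disjoint $\xi$-arches $S\subseteq[A_u,A_v)$. Then $\int_0^1N(\xi)\,d\xi\le10q_{uv}$.*

*Proof.* Let $\ell_s(\xi)$ be the greatest value of $\min\{A_s-A_a,A_b-A_s\}$ over these arches with $a<s<b$, or zero if there are none. Integrating the distance to the nearer end over each arch gives

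$$N\le4\sum_s\alpha_s\ell_s+2q_{uv}.$$

The nonnegative functions

$$P_-(\xi)=\max_{u\le a\le s}(\psi_s-\psi_a),\qquad P_+(\xi)=\max_{s\le b\le v}(\psi_s-\psi_b)$$

satisfy $P_-'\ge\ell_s$ and $-P_+'\ge\ell_s$ almost everywhere. Indeed, no maximizing index lies strictly inside an arch around $s$.

Let $\underline\phi$ be the greatest convex minorant of the points $(A_r,\phi_r)$, $u\le r\le v$, and let $-\xi_0$ be a supporting slope at $A_s$. Then $P_\pm(\xi_0)\le\phi_s-\underline\phi(A_s)$. Using $P_-$ below $\xi_0$ and $P_+$ above it, we get $\int\ell_s\le2(\phi_s-\underline\phi(A_s))$. Now apply (18) to each edge of $\underline\phi$. □

**Lemma 5.3.** *Let $0<\lambda\le1$, and consider finitely many disjoint intervals $J=[\tau_J,\tau_J+3\ell_J)$ with $\tau_J\ge\ell_J$. Suppose that for each of them $\|x(\tau')-x(\tau_J-\ell_J)\|>\lambda\ell_J$ at some $\tau'\in[\tau_J-\ell_J,\tau_J]$. Then $\sum_J\operatorname{osc}(J)\le C\Lambda^t/\lambda^2$.*

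*Proof.* Fix $y$ and $z$ satisfying (16).

*Removal of $y$.* Maximize $\sum m_J$ subject to $0\le m_J\le\operatorname{osc}(J)$ and

$$\sum_{J\subseteq I}m_J\le z_s|I|^2\quad\text{for all }s\text{ and all }I\text{ with root }s.\tag{19}$$

Only finitely many constraints matter, so each $J$ with $m_J<\operatorname{osc}(J)$ lies in an interval $I$ for which (19) is tight. Choose a minimal collection of tight intervals with this covering property. No point lies in four of them. Otherwise the two middle ones would each contain a $J$ lying in no other, and these two disjoint intervals would both contain that point. By (16),

$$\sum_J(\operatorname{osc}(J)-m_J)\le3\sum_sy_s .$$

*Sources.* Put $\beta=(\lambda/10)^2$ and fix $\xi\in(0,\beta)$. Call an interval $S$ a *source* if it is a $\xi$-arch or if $q(S)\ge\beta|S|^2$. Write $\tau=\tau_J$ and $\ell=\ell_J$. We claim that some source $S_J$ contains $[\tau-2\ell,\tau-\ell]$ and contains no $A_s>\tau$.

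Let $S_0=[\tau-2\ell,\tau]$, and let the steps $r$ and $r'$ contain $\tau-\ell$ and $\tau'$. If $q(S_0)\ge4\beta\ell^2$, take $S_0$. If $A_r<\tau-2\ell$, take step $r$. Otherwise let $b$ be the first minimizer of $\psi_s$ over $A_s\in S_0$.

If $b\le r$, then (17) places $x^r$ and $x^{r'}$ within $\sqrt{8\beta}\,\ell$ of $x^b$. Also $\alpha_r,\alpha_{r'}\le2\sqrt\beta\,\ell$. Then $\|x(\tau')-x(\tau-\ell)\|<\lambda\ell$, contrary to the hypothesis. So $b>r$. Let $a<b$ be the greatest index with $\psi_a\le\psi_b$; it exists because $\psi_{-1}\le\psi_b$. Then $A_a<\tau-2\ell$, and $[A_a,A_b)$ is the required arch.

*Counting.* Group the $J$ according to the integers $(i,j)$ with $2^i\le|S_J|<2^{i+1}$ and $\tau_J\in[j2^i,(j+1)2^i)$. Represent each group by the source $S$ of its leftmost member, and put $z(S)=\min_{A_s\in S}z_s$. For every $A_s\in S$, the group lies in $[A_s,A_s+11\cdot2^i)$. By (19),

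$$\sum_Jm_J\le121\sum_{\text{groups}}4^iz(S)=121\int_0^\infty\sum_{\text{groups}:\,z(S)>h}4^i\,dh .$$

For fixed $h$, select disjoint sources from the last sum, longest first. Each group is then attached to a selected source $S'$ that meets $S$ and is at least as long. For each $i$, at most $6|S'|/2^i$ groups are attached to $S'$, because their leftmost points lie in an interval of length $4|S'|$. The groups attached to $S'$ thus contribute at most $12|S'|^2$. Hence

$$\sum_Jm_J\le C\int_0^\infty N_h(\xi)\,dh,$$

where $N_h(\xi)$ is the supremum of $\sum|S|^2$ over disjoint sources with $z(S)>h$.

Apply Le. 5.2 to each maximal block of consecutive indices with $z_s>h$, and use $|S|^2\le q(S)/\beta$ for the sources that are not arches. This gives $\int_0^\beta N_h(\xi)\,d\xi\le11\sum_{z_s>h}\alpha_s^2$. Integration over $\xi$ now yields $\beta\sum_Jm_J\le C\sum_s\alpha_s^2z_s$. □

### 5.2 The residual in Hilbert space

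**Theorem 5.4 (Dimension-free estimate).** *If $\|x^0-x^*\|\le B$ and $\|\gamma^s+\nu^s\|\le B$ for all $s$, then, for arbitrary weights,*

$$\|g^t+n^t\|\le CB(\Lambda^t)^{1/3}.$$

*Proof.* Assume $B=1$. Fix a unit vector $e$ and $\lambda\in(0,1]$, and put $\chi(\tau)=\langle e,x(\min\{\tau,A_t\})\rangle$ for $\tau\ge0$.

Construct $\bar\chi$ from left to right. It agrees with $\chi$ until a time $a$ at which the right slope of $\chi$ exceeds $\lambda$ in absolute value. It then proceeds with slope $\pm\lambda$, of the same sign, until it meets $\chi$ at a time $b$, and the construction repeats. Each interval $(a,b)$ is bounded and contains a breakpoint of $\chi$, so there are finitely many of them. Since $\chi-\bar\chi$ vanishes at $a$ and $b$,

$$|\langle e,g^t+n^t\rangle|\le\lambda+2\sum\operatorname{osc}([a,b)).$$

Apply Le. 3.1 to each $[a,b)$, with $j$ so large that $\rho$ is constant on $W_j$. We have $|\chi(a+r)-\chi(a)|>\lambda r$ for $0<r<b-a$. The remaining $W_i$, separated by the parity of $i$, thus form two families as in Le. 5.3. Hence $\|g^t+n^t\|\le\lambda+C\Lambda^t/\lambda^2$. Optimize over $\lambda$, using $\|g^t+n^t\|\le1$ if $\Lambda^t>1$. □

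The converse needs a restriction. It is satisfied whenever the ratios $\rho_0^t,\dots,\rho_{t-1}^t$ are monotone. It is also satisfied, for arbitrary weights, whenever $\liminf\alpha_{s+1}/\alpha_s\ge1$.

**Theorem 5.5 (Exact condition in Hilbert space).** *Suppose that, for each $k$, the number of sign changes of $\rho^t-\rho_s^t$ on the $k$-shadow of $s$ is bounded uniformly in $s$ and $t$. Then $g^t+n^t\to0$ for all programs in Hilbert space and all runs with bounded $\{\gamma^s\}$ and $\{\nu^s\}$ if and only if $\Lambda^t\to0$.*

*Proof.* Sufficiency is Thm. 5.4. For necessity, minimize $\langle\mathbf 1,x\rangle$ over the nonnegative functions in $L^2[0,1]$. We run scalar trajectories in parallel; a related product construction appears in Zhu et al. (2026).

Take finitely many rooted intervals $I$, each longer than its first step, and numbers $p_I\ge0$ with $\sum_{I\ni A_r}p_I\le1$ at every root $r$. Proceeding in order of roots, choose sets $U_I\subseteq[0,1]$ of measure $p_I$ that are disjoint whenever their intervals meet. Put

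$$x^0=\sum_{I\text{ with root }-1}(|I|-1)\mathbf 1_{U_I},\qquad\gamma^s=\mathbf 1,\qquad\nu^s=-\sum_{I\text{ with root }s}\frac{|I|}{\alpha_s}\mathbf 1_{U_I}.$$

On $U_I$, the iterate jumps from $0$ to $|I|-\alpha_s$ and then decreases at unit rate to $0$. This is therefore a run, and

$$\langle\mathbf 1,g^t+n^t\rangle=\sum_Ip_I\Delta^t(I),\qquad\|\nu^s\|^2=\sum_{I\text{ with root }s}p_I|I|^2/\alpha_s^2.\tag{20}$$

Assume that the residual tends to zero for all runs in the statement. A single interval with root $-1$ gives (2). Disjoint families with $p_I=1$, together with the joining argument, give (U). Split each interval at the sign changes of $\rho-\rho_s$. It follows that (U) also holds with $\int_I|\rho-\rho_s|$ in place of $|\Delta(I)|$.

Suppose that $\Lambda^t>c>0$ for infinitely many $t$. The set of nonnegative $(y,z)$ with cost at most $c$ is compact, so finitely many of the constraints (16) exclude it. Linear programming duality then gives numbers $p_I$ as above such that

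$$\sum_{I\text{ with root }s}p_I|I|^2\le\alpha_s^2\quad\text{for all }s,\qquad\sum_Ip_I\int_I|\rho-\rho_s|>c .$$

Put $k=1+8/c$. For each $u\in[0,1]$, the intervals with $u\in U_I$ are disjoint. Integrating over $u$ shows that those with $|I|\le k\alpha_s$ contribute $o(1)$ to the last sum. For the others,

$$\int_I|\rho-\rho_s|\le\Delta(I)+2\rho_s|I|,\qquad\sum p_I\rho_s|I|\le1/k .$$

These long intervals therefore satisfy $\sum p_I\Delta(I)\ge3c/4-o(1)$. Those with a fixed root $s$ contribute at most $\alpha_s^2\sup_{L\ge\alpha_s}\mu([A_s,A_s+L))/L^2$, which is $o(1)$ by (2).

By (20), there are thus runs with $\|\nu^s\|\le1$ that leave zero arbitrarily late, return to it, and have $\langle\mathbf 1,g^t+n^t\rangle\ge c/2$ for some $t$. Joining them gives a contradiction. □

**Corollary 5.6 (The two criteria differ).** *There are nonincreasing, square summable step lengths satisfying (1) for which the arithmetic means $w_s^t=1/t$ verify optimality on every bounded run in finite dimension, while the residual fails to tend to zero on some bounded run in $L^2[0,1]$.*

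*Proof.* Let $\alpha_0=1$. For $j=6,7,\dots$, first keep the step length constant until one more unit of time has elapsed. Then multiply it by $1-1/j$ in each of $2n_j$ steps, where $n_j$ is at least $j^2$ and at least the number of all earlier steps. These step lengths have the stated properties, and $\alpha_{s+1}/\alpha_s\to1$. By Cor. 4.1(c), Thm. 3.8 applies.

Let $t$ be the end of the $j$th decreasing block, and let $s$ be one of its first $j^2$ steps. The $j$-shadow $I$ of $s$ contains the rest of the block. Hence $\Delta^t(I)\ge1/3-j/t\ge1/4$, and (16) gives $1/4\le\sum_ry_r+j^2\alpha_s^2z_s$. Averaging over these $s$ shows that $\Lambda^t\ge1/4$. The proof of Thm. 5.5 now supplies the run, which is bounded by (17). □

## 6 CONCLUSIONS AND FURTHER RESEARCH

For step lengths that tend to zero and have a divergent sum, local uniformity of the weights is exactly what is needed for ergodic optimality fulfilment on all bounded runs of finite-dimensional convex programs. In Hilbert space the same condition is insufficient, even for arithmetic means.

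Two questions remain. The proof of Thm. 3.8 uses compactness and gives no rate of convergence; by Thm. 5.5 and Cor. 5.6, the dimension must be expected to enter any such rate. Further, we have proved that $\Lambda^t\to0$ is necessary in Hilbert space only under the restriction on sign changes. The exact criterion without that restriction is left open.
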